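\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newcommand{\A}{\bm{A}}
\newcommand{\M}{\bm{M}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\Id}{\bm{I}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\w}{\bm{w}}
\newcommand{\f}{\bm{f}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vb}{\bm{b}}
\newcommand{\xls}{\bm{x}_{\mathrm{LS}}}
\newcommand{\br}{\bm{b}_{\mathcal{R}(\bm{A})}}
\newcommand{\bp}{\bm{b}_{\perp}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\gbar}{\overline{\gamma}}
\newcommand{\norm}[1]{\|#1\|_2}
\DeclareMathOperator{\EE}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{A One-Step Convergence Proof for the\\
Randomized Double Block Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

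\begin{document}
\maketitle

\begin{abstract}
The randomized double block Kaczmarz method of Needell, Zhao and Zouzias
solves least squares problems by coupling two sequences of random
projections, one on the columns of a matrix and one on its rows. The
usual analysis finds a rate for the first sequence, feeds it into a
recurrence for the second, and estimates the accumulated error. We show
that this accumulation never has to be computed. With the scaling already
present in the original theorem, the larger of the two mean squared errors
contracts at every iteration. This gives a self-contained proof of the
theorem in about a page, for matrices of any shape and rank, with no sum
over past iterations. The resulting bound has one term in place of three,
and for a paving with $p\geq 2$ row blocks its exponent after $T$
iterations is $(1-1/p)T$ in place of $\lfloor T/2\rfloor$.
\end{abstract}

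\section{Introduction}

The Kaczmarz method~\cite{Kac37} treats a linear system $\A\x=\vb$ one
equation at a time, moving the current estimate to the nearest point that
satisfies the chosen equation. For a consistent system of full column rank,
Strohmer and Vershynin~\cite{SV09} proved that sampling rows in proportion
to their squared norms multiplies the mean squared error by at most
$1-\sigma_{\min}^2(\A)/\|\A\|_F^2$ in each step. Their proof only has to
examine a single iteration. Our aim is a proof of the same kind for a block
method that also handles inconsistent systems.

Throughout, $\A$ is a nonzero real or complex $n\times d$ matrix with range
$\Ran(\A)$, pseudoinverse $\A^\dagger$ and smallest nonzero singular value
$\sigma_{\min}(\A)$. We write
\[
\xls=\A^\dagger\vb,\qquad \br=\A\xls,\qquad \bp=\vb-\br .
\]
Thus $\xls$ is the least squares solution of minimum norm, and
$\A^*\bp=\bm 0$. A set used as a subscript selects rows of a matrix or
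entries of a vector, while $\A_{:\tau}$ consists of the columns indexed
by $\tau$.

\subsection{The extended method}

When $\bp\neq\bm 0$, randomized Kaczmarz is only guaranteed to reach a
neighborhood of $\xls$~\cite{Nee10}. Building on work of Popa~\cite{Pop98},
Zouzias and Freris~\cite{ZF13} removed this limitation with an auxiliary
sequence $\z_k$. Random column projections drive $\z_k$ from $\vb$ to
$\bp$, and the row steps use the corrected right-hand side $\vb-\z_k$.
Their analysis divides the run into two halves. During the first the
correction becomes accurate, and during the second the row steps damp the
errors made in the meantime.

\subsection{Blocks and pavings}

A block step enforces several equations at once. Needell and
Tropp~\cite{NT14} measured the progress of a random block step by the
following parameters.

\begin{definition}[Paving]
A partition of the rows of $\A$ into $p$ blocks is a $(p,\alpha,\beta)$
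\emph{row paving} if, for every block $\upsilon$, all eigenvalues of
$\A_\upsilon\A_\upsilon^*$ lie in $[\alpha,\beta]$. A \emph{column paving}
of $\A$ is defined by the same condition on $\A^*$.
\end{definition}

Needell, Zhao and Zouzias~\cite{NZZ15} used blocks in both steps of the
extended method. Their main theorem bounds the error of this \emph{double
block} method in terms of a row paving and a column paving.

\subsection{Contribution}

We give a simpler proof of that theorem, with the same constants. The
factor $1/(\alpha(1-\gamma))$ in its statement, recalled
in~\eqref{eq:nzz} below, arose in~\cite{NZZ15} from summing a geometric
series at the end of the argument. We use it at the start, as a weight on
the error of $\z_k$. The maximum of this weighted error and the error of
$\x_k$ then contracts in one step, and its initial value is exactly the
constant in the theorem. The only other ingredient is the standard estimate
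for one block projection, which we prove in full.

\subsection{Organization}

Section~\ref{sec:main} states the method and the theorem, gives the proof,
and compares it with earlier ones. Section~\ref{sec:related} discusses
related work and the sources of the ideas used.

\section{Convergence of the Double Block Method}\label{sec:main}

Algorithm~\ref{alg} is the method of~\cite{NZZ15}. As usual, all random
draws are independent.

\begin{algorithm}[ht]
\caption{Randomized double block Kaczmarz~\cite{NZZ15}}\label{alg}
\begin{algorithmic}[1]
\Require $\A$, $\vb$, $T\in\mathbb{N}$, column partition $\mathcal{T}$,
row partition $\mathcal{S}$
\State $\x_0=\bm 0$, \ $\z_0=\vb$
\For{$k=1,\dots,T$}
\State Draw a uniform block $\tau_k\in\mathcal{T}$ and a uniform block
$\upsilon_k\in\mathcal{S}$
\State $\z_k=\z_{k-1}-\A_{:\tau_k}(\A_{:\tau_k})^\dagger\z_{k-1}$
\State $\x_k=\x_{k-1}+(\A_{\upsilon_k})^\dagger
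(\vb-\z_k-\A\x_{k-1})_{\upsilon_k}$
\EndFor
\State \Return $\x_T$
\end{algorithmic}
\end{algorithm}

Inequality~\eqref{eq:nzz} in the following statement is Theorem~1
of~\cite{NZZ15}. We use the convention $0^0=1$.

\begin{theorem}\label{thm}
Run Algorithm~\ref{alg} with a $(p,\alpha,\beta)$ row paving $\mathcal{S}$,
where $\alpha>0$, and a $(\overline p,\overline\alpha,\overline\beta)$
column paving $\mathcal{T}$. Put
\[
\gamma=1-\frac{\sigma_{\min}^2(\A)}{p\beta},\qquad
\gbar=1-\frac{\sigma_{\min}^2(\A)}{\overline p\,\overline\beta},\qquad
\rho=\max\{\gamma,\gbar\},
\]
and let $s=1-1/p$ if $p\geq2$ and $s=1$ if $p=1$. Then
\begin{equation}\label{eq:new}
\EE\norm{\x_T-\xls}^2\leq\rho^{sT}\,\frac{\norm{\br}^2}{\alpha(1-\gamma)}.
\end{equation}
In particular,
\begin{equation}\label{eq:nzz}
\EE\norm{\x_T-\xls}^2\leq\gamma^T\norm{\x_0-\xls}^2+
\left(\gamma^{\lfloor T/2\rfloor}+\gbar^{\lfloor T/2\rfloor}\right)
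\frac{\norm{\br}^2}{\alpha(1-\gamma)}.
\end{equation}
\end{theorem}

\noindent\textit{Proof.}
One estimate, essentially that of Needell and Tropp~\cite{NT14}, serves for
both updates.

\begin{lemma}\label{lem}
Let $\tau$ be a uniformly random block of a $(p_0,\alpha_0,\beta_0)$ row
paving of a nonzero matrix $\M$. Fix $\w\in\Ran(\M^*)$ and a vector $\f$,
and set $\w'=\w-(\M_\tau)^\dagger(\M\w+\f)_\tau$. Then $\w'\in\Ran(\M^*)$
and
\[
\EE\norm{\w'}^2\leq
\left(1-\frac{\sigma_{\min}^2(\M)}{p_0\beta_0}\right)\norm{\w}^2
+\frac{\norm{\f}^2}{p_0\alpha_0}.
\]
Here $\alpha_0>0$ is required only if $\f\neq\bm 0$; for $\f=\bm 0$ the
last term is omitted.
\end{lemma}

\begin{proof}
The matrix $\Q=(\M_\tau)^\dagger\M_\tau$ projects orthogonally onto the
range of $(\M_\tau)^\dagger$, which lies in $\Ran(\M^*)$. Hence
$\w'\in\Ran(\M^*)$, and the two terms of
$\w'=(\Id-\Q)\w-(\M_\tau)^\dagger\f_\tau$ are orthogonal. Since
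$\norm{\M_\tau\w}^2=\norm{\M_\tau\Q\w}^2\leq\beta_0\norm{\Q\w}^2$ and
$\norm{(\M_\tau)^\dagger}^2\leq1/\alpha_0$,
\[
\norm{\w'}^2=\norm{\w}^2-\norm{\Q\w}^2+\norm{(\M_\tau)^\dagger\f_\tau}^2
\leq\norm{\w}^2-\frac{\norm{(\M\w)_\tau}^2}{\beta_0}
+\frac{\norm{\f_\tau}^2}{\alpha_0}.
\]
Average over $\tau$, using $\EE\norm{\bm y_\tau}^2=\norm{\bm y}^2/p_0$ for
any fixed $\bm y$, and then $\norm{\M\w}\geq\sigma_{\min}(\M)\norm{\w}$.
\end{proof}

Taking $\f=\bm 0$ and $\w\neq\bm 0$ shows that $\gamma,\gbar\in[0,1)$.
Now let $\vu_k=\x_k-\xls$ and $\e_k=\z_k-\bp$, and define
\[
X_k=\EE\norm{\vu_k}^2,\qquad
Z_k=\frac{\EE\norm{\e_k}^2}{\alpha(1-\gamma)},\qquad
V_k=\max\{X_k,Z_k\}.
\]
Initially $\e_0=\br\in\Ran(\A)$ and $\vu_0=-\A^\dagger\e_0\in\Ran(\A^*)$.
The weight satisfies
\begin{equation}\label{eq:weight}
\frac1{\alpha(1-\gamma)}=\frac{p\beta}{\alpha\,\sigma_{\min}^2(\A)}
\geq\norm{\A^\dagger}^2,
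\end{equation}
so $V_0=Z_0=\norm{\br}^2/(\alpha(1-\gamma))$. To obtain~\eqref{eq:new} it
is therefore enough to show that
\begin{equation}\label{eq:contract}
V_k\leq\rho^{s}\,V_{k-1}\qquad\text{for every }k\geq1.
\end{equation}

The projector in the column step equals
$((\A^*)_{\tau_k})^\dagger(\A^*)_{\tau_k}$. Because $\A^*\bp=\bm 0$ and
$\vb=\A\xls+\bp$, the two updates read
\[
\e_k=\e_{k-1}-((\A^*)_{\tau_k})^\dagger(\A^*\e_{k-1})_{\tau_k},\qquad
\vu_k=\vu_{k-1}-(\A_{\upsilon_k})^\dagger(\A\vu_{k-1}+\e_k)_{\upsilon_k}.
\]
Apply Lemma~\ref{lem} with $(\M,\f)=(\A^*,\bm 0)$, conditionally on the
earlier iterations, and with $(\M,\f)=(\A,\e_k)$, conditionally on those
and on $\tau_k$. It keeps $\e_k$ in $\Ran(\A)$ and $\vu_k$ in $\Ran(\A^*)$,
and it gives
\begin{equation}\label{eq:step}
Z_k\leq\gbar Z_{k-1},\qquad X_k\leq\gamma X_{k-1}+\frac{1-\gamma}{p}\,Z_k .
\end{equation}
The first inequality yields $Z_k\leq\rho V_{k-1}\leq\rho^sV_{k-1}$. For
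$p\geq 2$, the second then yields
\begin{equation}\label{eq:key}
X_k\leq\Bigl(\gamma+(1-\gamma)\frac{\rho}{p}\Bigr)V_{k-1}
\leq\rho\Bigl(1+\frac{1-\rho}{p}\Bigr)V_{k-1}
\leq\rho^{1-1/p}\,V_{k-1}.
\end{equation}
The middle step raises $\gamma$ to $\rho$. The last is Bernoulli's
inequality $1+(1-\rho)/p\leq\rho^{-1/p}$, and is trivial when $\rho=0$.
For $p=1$ the row block is all of $\A$, so $\vu_k=-\A^\dagger\e_k$ and
$X_k\leq Z_k$ by~\eqref{eq:weight}.

This proves~\eqref{eq:contract}, and hence~\eqref{eq:new}. Since
$s\geq1/2$, we have
$\rho^{sT}\leq\gamma^{\lfloor T/2\rfloor}+\gbar^{\lfloor T/2\rfloor}$,
and~\eqref{eq:nzz} follows. \hfill$\Box$

\subsection{Comparison of Proofs}

The proof in~\cite{NZZ15} rests on three lemmas. The first is a convergence
result for $\z_k$, obtained from singular value decompositions of the
blocks. The second is a row estimate quoted from~\cite{NT14}. The third,
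proved in an appendix after~\cite{ZF13}, handles the resulting recurrence:
it sums a geometric series on each half of the run and joins the two bounds
at time $\lfloor T/2\rfloor$. Lemma~\ref{lem} does the work of the first
two, and the third is no longer needed.

The simplest later approach known to us is that of Du~\cite{Du19}, given
for single rows and columns and carried over to averaged block methods
in~\cite{DSS20}. It first proves the rate for $\z_k$ and then unrolls the
recurrence for $\x_k$ back to time zero. Applied to~\eqref{eq:step}, it
gives
\begin{equation}\label{eq:unrolled}
X_T\leq\gamma^TX_0+\frac{\norm{\br}^2}{p\alpha}
\sum_{k=1}^T\gamma^{T-k}\,\gbar^{\,k}.
\end{equation}
In Du's setting the two rates coincide, so the sum is immediate. For two
pavings the rates generally differ, and deducing~\eqref{eq:nzz} takes a
further estimate of the sum, such as the same division at $T/2$. Our proof
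shares the projection estimate with this approach. It replaces the three
stages that come afterwards (solving for the column error, unrolling the
row error, and estimating the sum) by the one-step
comparison~\eqref{eq:key}.

\begin{remark}
It matters that $V_k$ is a maximum. For a weighted sum with $t>0$, the
inequalities~\eqref{eq:step} give
\[
X_k+tZ_k\leq\gamma X_{k-1}
+\gbar\Bigl(1+\frac{1-\gamma}{pt}\Bigr)tZ_{k-1}.
\]
This is a contraction only if $t>\gbar(1-\gamma)/(p(1-\gbar))$. The initial
value $X_0+tZ_0$ is then unbounded as $\gbar\to1$, whereas the constant
in~\eqref{eq:nzz} does not depend on the column paving.
\end{remark}

\subsection{Comparison of Rates}

For large $p$, the exponent in~\eqref{eq:new} is nearly twice that
in~\eqref{eq:nzz}. It cannot be raised all the way to $T$. Take $\A=\Id$
and use one partition into $p\geq2$ blocks for both pavings, with all paving
bounds equal to $1$. Then $\rho=1-1/p$, both parts of~\eqref{eq:step} are
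equalities, and induction gives $X_T=(1+T/p)\rho^T\norm{\vb}^2$.

We claim no improvement in rate over~\eqref{eq:unrolled}. That bound solves
the recurrence exactly, and for $p\geq2$ it is at least as sharp
as~\eqref{eq:new}.

\section{Related Work and Discussion}\label{sec:related}

Algorithm~\ref{alg} and the bound~\eqref{eq:nzz} are due to Needell, Zhao
and Zouzias~\cite{NZZ15}. Lemma~\ref{lem} is not new: for full column rank
it is the one-step analysis of Needell and Tropp~\cite{NT14}, including the
factor $1/p_0$ in its last term. The proof in~\cite{NZZ15} discards that
factor, while~\eqref{eq:key} depends on it. Reading the column step as a
Kaczmarz step for $\A^*\z=\bm 0$ is also standard; see Liu and
Wright~\cite{LW16} and Du~\cite{Du19}. Du further points out that for
rank-deficient matrices one must check that the error stays in
$\Ran(\A^*)$, which is why Lemma~\ref{lem} records this.

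Bounds governed by the larger of a row rate and a column rate are known for
pseudoinverse-free extended methods, as in Wu, Liu, Wang and
Zuo~\cite{WLWZ22} and Zeng, Han, Su and Xie~\cite{ZHSX24}. Their prefactors
involve the gap between the two rates or the iteration count. Chen and
Huang~\cite{CH20} revisit the error estimate for the double block method
itself. We have not had access to their text, and the comparisons above do
not cover it.

The closest attempt at a one-step analysis that we know of is by Jarman,
Mankovich and Moorman~\cite{JMM21}. They show that a weighted sum of the two
errors contracts for a family of sketch-and-project methods whose limit is
the extended method. As they observe, the weight on the error of $\x_k$
vanishes in the limit, so no bound on that error survives. Combining the
errors of coupled systems by a weighted maximum is a familiar device in
control theory; see Jiang, Mareels and Wang~\cite{JMW96} and Dashkovskiy,
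R\"uffer and Wirth~\cite{DRW10}. What this note adds is its use for the
extended Kaczmarz iteration, with a weight that recovers the theorem
of~\cite{NZZ15} in full.

\end{document}
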